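# Adaptive Minimax Posterior Convergence in Every $L_p$ Norm for Supersmooth Deconvolution with a Conditioned Dirichlet Process Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Pati, Mallick and Carroll (2013) stated that, under supersmooth errors of order $\beta$, the posterior of a Dirichlet process mixture of normals recovers an $\eta$-smooth density on the line at the rate $(\log n)^{-\eta/\beta}$ in $L_p$, $2\le p\le\infty$. We correct and extend this theorem. For each $1\le p\le\infty$ and every dimension, we prove that the rate holds once the mixture prior is conditioned on one explicit event. The event does not depend on the sample size, the error law, or the smoothness or tails of the true density. The assumptions on the data are weaker than the original ones, and they allow zeros of the error characteristic function. A second event serves all $p$ at once. It gives the exact rate for rational $p$ and $\eta$, and an arbitrarily small loss in the exponent otherwise. The conditioning cannot be omitted: without it, the posterior is inconsistent at a smooth, compactly supported density.

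**Some Key Words:** Adaptation, Density deconvolution, Dirichlet process mixtures, Posterior convergence rates, Supremum norm.

**Short Title:** Conditioned Mixtures in Density Deconvolution

## 1. Introduction

We observe
$$W_i=X_i+U_i,\qquad i=1,\dots,n,$$
where all the $X_i$ and $U_i$ are independent vectors in $\mathbb R^d$. The $U_i$ have a known density $\psi$, and the $X_i$ have an unknown density $f_0$. A candidate $f$ for $f_0$ gives the observations the density $f_W=f\star\psi$. A prior $\Pi$ on $f$ therefore leads to the posterior
$$\Pi(B\mid \mathbf W_{1:n})=\frac{\int_B\prod_i f_W(W_i)\,d\Pi(f)}{\int\prod_i f_W(W_i)\,d\Pi(f)} .$$
We ask how fast this posterior concentrates at $f_0$.

The frequentist benchmark is classical. If the characteristic function of $\psi$ decays like $\exp(-c|t|^\beta)$ and $f_0$ has smoothness $\eta$, the minimax rate is $(\log n)^{-\eta/\beta}$, and kernel estimators attain it (Carroll and Hall, 1988; Fan, 1991a, 1991b).

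Without measurement error, Dirichlet process mixture models (DPMM) with a normal kernel adapt to smoothness in Hellinger distance, up to logarithmic factors (Shen, Tokdar and Ghosal, 2013). Stronger norms are harder. Giné and Nickl (2011) study $L_p$ rates, and Hoffmann, Rousseau and Schmidt-Hieber (2015) obtain adaptive supremum norm rates with priors that depend on $n$.

With measurement error, much of the theory concerns Wasserstein distances (Gao and van der Vaart, 2016; Rousseau and Scricciolo, 2024; see also Bariletto et al., 2026). These distances do not control the latent density. Donnet et al. (2018) give $L_2$ rates on the line under exponential tails and further regularity conditions. The broadest statement for supersmooth errors is Theorem 1 of Sarkar et al. (2013). It asserts the minimax rate for a DPMM when $d=1$ and $2\le p\le\infty$, assuming polynomial tails. Its proof needs a kernel bias bound for all densities in a sieve, but verifies that bound only at $f_0$. The high frequencies of a posterior draw are left uncontrolled, and we show that the assertion is false.

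Our main contribution is a fixed prior on normal mixtures for which the assertion is true, and which extends it to $1\le p<2$ and to every dimension. We condition the DPMM on placing a small mass very far from the origin, with the required mass increasing in the roughness of $f$. This mass explains no observations, so it lowers the likelihood. The likelihood thus applies a roughness penalty whose strength grows with $n$, although the prior does not depend on $n$.

Several ingredients come from earlier work. We use the testing argument of Ghosal, Ghosh and van der Vaart (2000), and we separate low and high frequencies as in Giné and Nickl (2011) and Ray (2013). Our first roughness measure is the Besov $B^0_{p,1}$ norm, which Hohage and Miller (2019) use as a Tikhonov penalty. The way it controls high frequencies is the cone argument of sparse recovery (Candès, Romberg and Tao, 2006). We have not seen the conditioning device elsewhere.

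Section 2 fixes notation and Section 3 states the main results. Section 4 gives a general theorem behind them, which is proved in the Appendix. Section 5 contains auxiliary results and Section 6 proves the main theorems. Section 7 shows that the unconditioned prior fails, and Section 8 discusses what remains open.

## 2. Notations

Write $\phi_g(t)=\int e^{it\cdot x}g(x)\,dx$, and likewise for measures. Let $\varphi_h$ be the $\mathrm{Normal}(0,h^2I_d)$ density. Fix a $C^\infty$ probability density $v$ supported in the unit ball.

Fix a real Schwartz function $K$ with $\phi_K=1$ on $\{|t|\le1/2\}$ and $\phi_K=0$ on $\{|t|\ge1\}$. Put $K_j=2^{jd}K(2^j\cdot)$, $\Delta_0g=K\star g$, and $\Delta_jg=(K_j-K_{j-1})\star g$ for $j\ge1$. For integrable $g$ we have $\|g\|_p\le\sum_j\|\Delta_jg\|_p$. Smoothness is measured by the Nikolskii norm
$$\|g\|_{\eta,p}=\sup_{j\ge0}2^{j\eta}\|\Delta_jg\|_p .$$
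By Taylor's formula, this norm is finite for every density in the Hölder space $C_p^\eta(\mathbb R)$ of Sarkar et al. (2013).

Let $P_f$ be the law of the observations under $f$. Let $P_0$, $E_0$ and $f_{0W}$ refer to $f_0$, and put $R_n(f)=\prod_i(f_W/f_{0W})(W_i)$. For every event $\Omega$,
$$E_0\{R_n(f)1_\Omega\}\le P_f(\Omega).\tag{1}$$
A property holds *with posterior probability tending to one* if the $E_0$-expectation of its posterior probability tends to one. Positive constants $c$ and $C$ may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ denote inequalities up to such constants. Bounds involving $n$ are asserted for all large $n$.

## 3. Main Results

Under the DPMM prior $\Pi$, the density is $f=F\star\varphi_h$, where $F\sim\mathrm{DP}(\alpha H)$ and $h$ are independent and $\alpha>0$ is fixed.

**Conditions 1.**

1. $H$ has a density bounded below by $c(1+|x|)^{-b}$ for some $b$.
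2. With $A=(d+2)^2$, the variable $h^A$ has an inverse gamma distribution.

A Student base measure satisfies the first condition. For $d=1$, these priors belong to the class considered by Sarkar et al. (2013).

**Conditions 2.**

1. $\psi$ is Lipschitz and has a finite moment of some positive order.
2. For some $\beta>0$ and $\kappa\in(0,1]$, we have $\int_{|t|\le T}|\phi_\psi(t)|^{-\kappa}dt\le\exp(CT^\beta)$ for all $T\ge1$.
3. $f_0$ has a finite moment of some positive order, and $\|\nabla f_{0W}\|_1<\infty$.

These conditions follow from the hypotheses of Sarkar et al. (2013) together with $\phi_\psi\ne0$, which their proof uses. Their additional assumption for $p=\infty$ is not needed. Conditions 2 also cover some errors whose characteristic function has zeros, such as the sum of a normal and a uniform variable.

Fix any integer $k_0\ge1$, and put $\ell_h=\log(e+1/h)$. Define the tail indices
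$$k(F,h)=\min\Big\{k\ge k_0:\int(|x|\wedge\ell_h)^{1/k}dF\le k+\ell_h^{-1}\Big\},$$
$$k(f_0)=\min\Big\{k\ge k_0:\int|x|^{1/k}f_0\le k\Big\},$$
where $k$ ranges over integers. Both are finite. Given a measurable roughness measure $\Phi(f,h)\ge0$, our prior is $\Pi(\cdot\mid\mathcal E)$, where
$$\mathcal E=\Big\{(F,h):\ F\big(|x|>e^{1/h}\big)\ \ge\ h^{1/\{5k(F,h)\}}\,\{1+\Phi(f,h)\}\Big\}.\tag{2}$$
For both choices of $\Phi$ below, the proofs show that $\Pi(\mathcal E)>0$.

**Theorem 1.** *Let $d\ge1$ and $1\le p\le\infty$, and assume Conditions 1. Let $\Pi_p=\Pi(\cdot\mid\mathcal E)$ with*
$$\Phi(f,h)=\Phi(f)=\sum_{j\ge0}\|\Delta_jf\|_p .$$
*Suppose that Conditions 2 hold and that $\|f_0\|_{\eta,p}<\infty$ for some $\eta>0$. Then there is an $M<\infty$ such that*
$$E_0\,\Pi_p\big\{\|f-f_0\|_p\ge M(\log n)^{-\eta/\beta}\mid\mathbf W_{1:n}\big\}\to0.\tag{3}$$
*For every $L$, the constant $M$ and the convergence are uniform over*
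$$\mathcal F=\Big\{f_0:\ \|f_0\|_{\eta,p}\le L,\ \ \|\nabla f_{0W}\|_1\le L,\ \ \int|x|^{1/k_0}f_0\le k_0\Big\}.$$

The rate in (3) is minimax over $\mathcal F$ when $L$ is large and the error also satisfies the upper bound
$$|\phi_\psi(t)|\le C\exp(-c|t|^\beta).\tag{4}$$
We recall the short argument in Section 6.

The prior $\Pi_p$ depends on the loss through $p$. This dependence can be removed. Let $(p_l,\eta_l)_{l\ge1}$ enumerate the pairs in which $p_l\in[1,\infty]$ is rational or infinite and $\eta_l>0$ is rational. Put
$$N_l(f,h)=\sup_{j\ge0}\ \min(2^{j\eta_l},\,2^jh^{-1/2})\,\|\Delta_jf\|_{p_l}.$$

**Theorem 2.** *Assume Conditions 1, and let $\Pi_*=\Pi(\cdot\mid\mathcal E)$ with $\Phi(f,h)=\sum_l2^{-l}\arctan N_l(f,h)$. Suppose that Conditions 2 hold and that $\|f_0\|_{\eta,p}<\infty$, where $1\le p\le\infty$ and $\eta>0$. If $(p,\eta)$ is one of the pairs $(p_l,\eta_l)$, then (3) holds for $\Pi_*$. Otherwise, it holds with $\eta$ replaced by any $\eta'<\eta$.*

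Neither prior involves $n$, $\psi$, $\beta$, $\eta$ or the tail exponent of $f_0$.

## 4. Sufficient Conditions for Posterior Convergence

From now on Conditions 2 are in force, and $k$ denotes $k(f_0)$. Call a pair $(f,h)$ *regular* if, for all $j\ge0$ and $1\le p\le\infty$,
$$\|\Delta_jf\|_p\le\|\Delta_jf_0\|_p+h^{1/(6k)}\|\Delta_jv\|_p+h^{2/3}2^{-j}(1+\|f_0\|_p).\tag{5}$$
The next theorem says that a bound on the roughness of regular pairs passes to the posterior.

**Theorem 3.** *Assume Conditions 1 and 2. Let $y_n\ge0$ be a bounded sequence such that $\Phi(f,h)\le y_n$ for every regular pair with $h\le n^{-1/(A+1)}$. Then $\Pi(\mathcal E)>0$. Moreover, there are $c,h_0>0$ and integers $J=J_n$ with $2^J\simeq(\log n)^{1/\beta}$ such that, under $\Pi(\cdot\mid\mathcal E)$, the following hold with posterior probability tending to one.*

*(i) $\sum_{j\le J}\|\Delta_j(f-f_0)\|_p\le n^{-c}$ for all $1\le p\le\infty$.*

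*(ii) Either $h\ge h_0$, or both $h\le n^{-c}$ and $\Phi(f,h)\le y_n+n^{-c}$.*

*The constants and the convergence are uniform over true densities that have $k(f_0)=k_0$ and share bounds on $\|\nabla f_{0W}\|_1$ and on $y_n$.*

## 5. Auxiliary Results

In this section, constants depend on $f_0$ only through $k$ and a bound on $\|\nabla f_{0W}\|_1$, except in the last assertion of Lemma 4.

Fix $s\in(0,1/k]$ with $E|U|^s<\infty$, and put $\nu=s/(s+d)$. Let $g$ and $g_0$ be densities with $\int|x|^sg_0\le C$. For every $R>0$,
$$\|g-g_0\|_1=2\int(g_0-g)_+\lesssim R^d\|g-g_0\|_\infty+R^{-s}.$$
Optimizing over $R$ gives
$$\|g-g_0\|_1\lesssim\|g-g_0\|_\infty^\nu.\tag{6}$$
In particular, $\|\psi(\cdot-y)-\psi\|_1\lesssim|y|^\nu$. Also, $\psi$ is bounded, because it is Lipschitz and integrable.

### 5.1 Tests for the Observed Density

**Lemma 1.** *Let $\Pi'$ be a prior and $c_0>0$. Suppose that $\int R_n\,d\Pi'\ge\exp(-n^{1-c_0})$ with $P_0$-probability tending to one. Then, for some $c>0$,*
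$$\|f_W-f_{0W}\|_1\le n^{-c}\tag{7}$$
*with posterior probability tending to one.*

**Proof.** Let $\epsilon=n^{-c'}$, and take a grid of cubes of side $\epsilon^{1/\nu}$. Keep the cubes that meet the ball of radius $\epsilon^{-1/s}$, and merge the others into one cell. This gives $N\lesssim\epsilon^{-d/s-d/\nu}$ cells $Q_l$. Put $d_N(P,P')=\sum_l|P(Q_l)-P'(Q_l)|$.

By the translation bound for $\psi$, averaging any $f_W$ over the grid cubes changes it by $O(\epsilon)$ in $L_1$. The merged cell has $P_0$-probability $O(\epsilon)$. Hence
$$\|f_W-f_{0W}\|_1\le d_N(P_f,P_0)+C_1\epsilon .$$
Let $\mathbb P_n$ be the empirical measure. Hoeffding's inequality, applied to every union of cells, gives
$$P_f\{d_N(\mathbb P_n,P_f)>\epsilon\}\le2^Ne^{-n\epsilon^2/2}.$$
Choose $c'$ so small that $N+n^{1-c_0}=o(n\epsilon^2)$. Then $\Omega=\{d_N(\mathbb P_n,P_0)\le\epsilon\}$ has $P_0(\Omega)\to1$. Whenever $\|f_W-f_{0W}\|_1>(C_1+2)\epsilon$, we have $P_f(\Omega)\le e^{-n\epsilon^2/4}$. By (1) and Fubini's theorem, the expected posterior probability of such $f$ is at most $o(1)+\exp(n^{1-c_0}-n\epsilon^2/4)$. Any $c<c'$ now works. ∎

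### 5.2 Recovery of the Low Frequencies

Fix a Schwartz probability density $V$ with $\phi_V>0$ on $\{|t|<2\}$ and $\phi_V=0$ elsewhere. Such a $\phi_V$ is obtained by normalizing the self-convolution of a smooth, even, nonnegative function that is positive exactly on the open unit ball. Put $V_j=2^{jd}V(2^j\cdot)$.

**Lemma 2.** *Given $c>0$, there are $c'>0$ and integers $J$ with $2^J\simeq(\log n)^{1/\beta}$ such that every density $f$ satisfying (7) also satisfies*
$$\int_{|t|\le2^{J+1}}|\phi_f-\phi_{f_0}|\le n^{-c'},\qquad\sup_{1\le p\le\infty}\sum_{j\le J}\|\Delta_j(f-f_0)\|_p\le n^{-c'}.$$

**Proof.** Put $u=f-f_0$. Since $|\phi_u|\le2$ and $|\phi_u\phi_\psi|\le n^{-c}$,
$$|\phi_u|\le2|\phi_u|^\kappa\le2n^{-c\kappa}|\phi_\psi|^{-\kappa}.$$
Take the largest $J$ for which the bound in Condition 2.2, at $T=2^{J+1}$, is at most $n^{c\kappa/2}$. This proves the first inequality, and it gives $\|V_j\star u\|_\infty\le2n^{-c\kappa/2}$ for $j\le J$.

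Both $V_j\star f$ and $V_j\star f_0$ are densities, and the latter has a bounded moment of order $s$. By (6) and $\|\cdot\|_p\le\|\cdot\|_1+\|\cdot\|_\infty$, we get $\|V_j\star u\|_p\lesssim n^{-c\kappa\nu/2}$.

The ratio $\phi_K/\phi_V$, extended by zero, is smooth and compactly supported. Young's inequality therefore gives $\|K_j\star u\|_p\lesssim\|V_j\star u\|_p$, uniformly in $j$ and $p$. Summing over $j\le J=O(\log\log n)$ completes the proof. ∎

### 5.3 Lower Bounds for the Marginal Likelihood

We use the standard additivity, self-similarity, Pólya urn and stick-breaking properties of the Dirichlet process (Ghosal and van der Vaart, 2017). The first lemma is a variant of Lemma 6.1 of Ghosal, Ghosh and van der Vaart (2000).

**Lemma 3.** *Let $(Y_1,\dots,Y_N)$ have a Dirichlet distribution with parameters in $[\underline a,\alpha]$. For every probability vector $q$ and every $0<\zeta\le1$,*
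$$\Pr\Big(\sum_l|Y_l-q_l|\le\zeta\Big)\ge\{c\,\underline a\,(\zeta/N)^{\alpha+1}\}^N,$$
*where $c$ depends only on $\alpha$.*

**Proof.** Write $Y_l=\Gamma_l/\sum_i\Gamma_i$ with independent gamma variables. On $(0,2]$, each $\Gamma_l$ has density at least $c\,\underline a\,x^\alpha$. So the event that $\Gamma_l-q_l\in[\zeta/(4N),\zeta/(2N)]$ for all $l$ has at least the stated probability. On this event, $\sum_l|\Gamma_l-q_l|\le\zeta/2$ and $\sum_l|Y_l-\Gamma_l|=|1-\sum_l\Gamma_l|\le\zeta/2$. ∎

The next lemma replaces the usual Kullback–Leibler condition. It shows that moving a mass $\omega$ far away costs $n\omega$ in log likelihood, to first order. We will need the coefficient of $n\omega$ to be exactly one.

**Lemma 4.** *Assume Condition 1.1. Let $h\ge1/n$ be sufficiently small, and let $0\le\omega\le h^{1/(6k)}/2$. There is a set $\mathcal A=\mathcal A(h,\omega)$ of mixing measures with the following properties.*

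*(a) For every $F\in\mathcal A$, we have $F(|x|>e^{1/h})\ge\omega-h$ and $k(F,h)\le k$, and the pair $(F\star\varphi_h,h)$ is regular.*

*(b) We have $\log\int_{\mathcal A}R_n(F\star\varphi_h)\,d\Pi(F)\ge-n\omega-Z_h$, where $Z_h\ge0$ and*
$$E_0Z_h\lesssim n\omega^2+nh^{1/(4k)}\log n+h^{3-A}.$$

*If $\omega=0$ and $f_0$ is bounded with compact support, then (b) holds whenever the density of $H$ is bounded away from zero on compact sets.*

**Proof.** Take a smooth function $0\le\chi\le1$ that equals $1$ on $\{|x|\le1/2\}$ and $0$ on $\{|x|\ge1\}$. Put $\chi_h=\chi(h\,\cdot)$ and $x_h=(2e^{1/h},0,\dots,0)$. Let $G$ be the probability measure with density
$$g=(1-\omega)\chi_hf_0+\omega'v(\cdot-x_h),$$
where $\omega'$ is determined by normalization. Markov's inequality gives $\int(1-\chi_h)f_0\lesssim h^{1/k}$. Hence $\omega\le\omega'\le h^{1/(6k)}$.

Put $\zeta=h^{d+3}$, and take a grid of cubes of diameter $\zeta$. Keep the cubes that meet the support of $g$, and merge the others into one cell. There are $N\lesssim h^{-d(d+4)}$ cells $Q_l$, and each has $H(Q_l)\ge e^{-C/h}$. Define
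$$\mathcal A=\Big\{F:\ \sum_l|F(Q_l)-G(Q_l)|\le3\zeta\Big\}.$$

*Proof of (a).* Let $F\in\mathcal A$. The cubes that meet the support of $v(\cdot-x_h)$ lie in $\{|x|>e^{1/h}\}$. This set therefore has $F$-mass at least $\omega'-3\zeta\ge\omega-h$. Next,
$$\int(|x|\wedge\ell_h)^{1/k}dF\le k+\omega'\ell_h+\zeta^{1/k}+3\zeta\ell_h\le k+\ell_h^{-1},$$
so $k(F,h)\le k$.

For regularity, put $\|u\|_*=\|u\|_1+\|u\|_\infty+\|\nabla u\|_1+\|\nabla u\|_\infty$. Then
$$\|\varphi_h\|_*\lesssim h^{-d-1},\qquad\|\varphi_h(\cdot-y)-\varphi_h\|_*\lesssim|y|h^{-d-2}.$$
Moving the mass of $F$ and of $G$ in each retained cube to its center shows that
$$\|(F-G)\star\varphi_h\|_*\lesssim\zeta h^{-d-2}=h.\tag{8}$$
The kernel of $\Delta_j$ has first absolute moment $O(2^{-j})$, and it has integral zero for $j\ge1$. Consequently,
$$\|\Delta_ju\|_p\lesssim2^{-j}\|u\|_*,\qquad\|\Delta_j(\chi_hf_0)-\chi_h\Delta_jf_0\|_p\lesssim h2^{-j}\|f_0\|_p .$$
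Convolution with $\varphi_h$ does not increase $L_p$ norms. Thus
$$\|\Delta_j(F\star\varphi_h)\|_p\le\|\Delta_jf_0\|_p+\omega'\|\Delta_jv\|_p+Ch2^{-j}(1+\|f_0\|_p),$$
with $C$ independent of $j$ and $p$. This implies (5) for small $h$.

*Proof of (b).* Write $F=(1-\xi)F_1+\xi F_2$, where $F_1,F_2\sim\mathrm{DP}(\alpha H/2)$ and $\xi\sim\mathrm{Beta}(\alpha/2,\alpha/2)$ are independent. Consider the event
$$\mathcal H=\Big\{\sum_l|F_1(Q_l)-G(Q_l)|\le\zeta,\ \ \zeta/2\le\xi\le\zeta\Big\}.$$
On $\mathcal H$ we have $F\in\mathcal A$, whatever the value of $F_2$. Lemma 3 gives $-\log\Pr(\mathcal H)\lesssim N/h\lesssim h^{3-A}$.

Fix $(F_1,\xi)$ in $\mathcal H$, and put $f_{1W}=F_1\star\varphi_h\star\psi$. We have (8) for $F_1$, the inequality $g\ge(1-\omega)f_0-(1-\chi_h)f_0$, and the bound $\|f_{0W}\star\varphi_h-f_{0W}\|_1\lesssim h$. Together they give
$$\int\{(1-\omega)f_{0W}-f_{1W}\}_+\lesssim h^{1/k}.$$
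Put $\delta=h^{1/(2k)}$ and $\mathcal D=\{f_{1W}<(1-\omega-\delta)f_{0W}\}$. The last display shows that $P_0(\mathcal D)\lesssim\delta$. Outside $\mathcal D$,
$$f_W/f_{0W}\ge(1-\zeta)(1-\omega-\delta)\ge\exp\{-\omega-C(\omega^2+\delta)\}.$$

We use $F_2$ for the observations in $\mathcal D$. Keeping only the Pólya urn term in which every draw is new gives
$$E_{F_2}\prod_{W_i\in\mathcal D}(F_2\star\varphi_h\star\psi)(W_i)\ge\prod_{W_i\in\mathcal D}\frac{\alpha}{\alpha+2n}(H\star\varphi_h\star\psi)(W_i).$$
Here $(H\star\varphi_h\star\psi)(w)\gtrsim(1+|w|)^{-b}$. Also, $f_{0W}\le\|\psi\|_\infty$ and $\xi\ge n^{-d-3}/2$. Therefore
$$\log E_{F_2}R_n\ge-n\omega-Cn(\omega^2+\delta)-C\sum_i1_{\mathcal D}(W_i)\log(n+|W_i|).$$
By the Cauchy–Schwarz inequality, each term of the sum has expectation $O(\delta^{1/2}\log n)$. Averaging over $(F_1,\xi)$ given $\mathcal H$ and applying Jensen's inequality proves (b).

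In the compactly supported case with $\omega=0$, we have $g=f_0$ for small $h$. Every cell then has $H$-mass at least $c\zeta^d$. Moreover, $H\star\varphi_h\gtrsim f_0$ for $h\le1$, so $H\star\varphi_h\star\psi\gtrsim f_{0W}$. These two facts replace the two uses of Condition 1.1. ∎

## 6. Proof of the Main Theorems

With $J$ as in Theorem 3, put $B_p(f)=\sum_{j>J}\|\Delta_jf\|_p$. Conclusion (i) gives
$$\|f-f_0\|_p\le n^{-c}+B_p(f_0)+B_p(f),\qquad B_p(f_0)\lesssim\|f_0\|_{\eta,p}2^{-J\eta}.$$
It therefore suffices to show that $B_p(f)\lesssim2^{-J\eta}$.

If $h\ge h_0$, then $f$ is the convolution of $\varphi_{h_0}$ with a probability measure. Hence $B_p(f)\le B_p(\varphi_{h_0})\lesssim2^{-J\eta}$. For each theorem, it remains to exhibit $y_n$ and to treat the second alternative in (ii).

**Proof of Theorem 1.** We have $\|f_0\|_p\le\Phi(f_0)\lesssim\|f_0\|_{\eta,p}$. Summing (5) over $j$ shows that Theorem 3 applies with $y_n=\Phi(f_0)+Cn^{-c}$. Under the second alternative in (ii), conclusion (i) gives
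$$B_p(f)=\Phi(f)-\sum_{j\le J}\|\Delta_jf\|_p\le\Phi(f_0)-\sum_{j\le J}\|\Delta_jf_0\|_p+Cn^{-c}=B_p(f_0)+Cn^{-c}.$$
This proves (3). Every $f_0\in\mathcal F$ has $k(f_0)=k_0$, so uniformity follows from Theorem 3. ∎

**Proof of Theorem 2.** Put $L_l=\|f_0\|_{\eta_l,p_l}\in[0,\infty]$ and $\Phi_0=\sum_l2^{-l}\arctan L_l$, with $\arctan\infty=\pi/2$. If $L_l<\infty$, then $\|f_0\|_{p_l}<\infty$, and every regular pair satisfies
$$N_l(f,h)\le L_l+h^{1/(6k)}\|v\|_{\eta_l,p_l}+h^{1/6}(1+\|f_0\|_{p_l}).$$
By dominated convergence, Theorem 3 applies with $y_n=\Phi_0+o(1)$.

Consider any sequence $(f_n,h_n)$ satisfying (i) and the second alternative in (ii). Then $h_n\to0$, and $\|\Delta_jf_n\|_{p_l}\to\|\Delta_jf_0\|_{p_l}$ for fixed $j$ and $l$. Hence $\liminf_nN_l(f_n,h_n)\ge L_l$ for every $l$. On the other hand, $\limsup_n\Phi(f_n,h_n)\le\Phi_0$. Applying Fatou's lemma to all terms of $\Phi$ except the $l$th shows that $N_l(f_n,h_n)\to L_l$.

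Now let $(p,\eta)=(p_l,\eta_l)$ with $L_l<\infty$. The sequence was arbitrary, so for large $n$ all such pairs have $N_l(f,h)\le L_l+1$. Thus
$$B_p(f)\le(L_l+1)\sum_{j>J}(2^{-j\eta}+h^{1/2}2^{-j})\lesssim2^{-J\eta},$$
which proves the first assertion.

If $p$ is rational or infinite, the second assertion follows by lowering $\eta$ to a nearby rational number. Otherwise $1<p<\infty$, and we take a rational $p'>p$. Since $\Delta_jf_0=K_{j+1}\star\Delta_jf_0$, Young's inequality gives $\|f_0\|_{\eta'',p'}<\infty$ for $0<\eta''\le\eta-d(1/p-1/p')$. Hölder's inequality gives
$$\|f-f_0\|_p\le2\|f-f_0\|_{p'}^{\vartheta},\qquad\vartheta=\frac{1-1/p}{1-1/p'}.$$
Choose $p'$ close to $p$ and a rational $\eta''$ with $\vartheta\eta''>\eta'$, and apply the first assertion. ∎

**Optimality.** We use the classical two-point argument. Assume (4), fix $j$ with $\int|x|V_j\le1/2$, and put
$$f_\pm(x)=V_j(x)\{1\pm T^{-\eta}\cos(Tx_1)\}.$$
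The perturbation has frequencies of modulus $T+O(1)$. So for large $T$, the $f_\pm$ are densities with $\|f_\pm\|_{\eta,p}\lesssim1$, $\int|x|f_\pm\le1$ and $\|f_+-f_-\|_p\gtrsim T^{-\eta}$.

Take $T=C(\log n)^{1/\beta}$ with $C$ large. By (4) and (6), $\|(f_\pm-V_j)\star\psi\|_1\le n^{-2}$. Bernstein's inequality for band-limited functions then bounds $\|\nabla(f_\pm\star\psi)\|_1$, so $f_\pm\in\mathcal F$ for large $L$. The total variation distance between the two laws of the sample tends to zero. No estimator can therefore have error $o\{(\log n)^{-\eta/\beta}\}$ under both.

## 7. Inconsistency Without Conditioning

The next result shows that the prior had to be changed. It covers the priors of Conditions 1, and also the conjugate prior with a normal base measure and an inverse gamma distribution on $h^2$. Taking normal errors, for example, gives a counterexample to Theorem 1 of Sarkar et al. (2013) for every $\eta$ and $p$.

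**Theorem 4.** *Let $d=1$, and let $\psi$ satisfy Conditions 2.1, 2.2 and (4). Let $\Pi$ be a DPMM whose base density is bounded away from zero on compact sets, and whose bandwidth density is at least $\exp(-Ch^{-C})$ near zero. There is a compactly supported $C^\infty$ density $f_0$, depending on neither $\psi$ nor $\Pi$, such that*
$$E_0\,\Pi\Big(\inf_{1\le p\le\infty}\|f-f_0\|_p\ge1/20\ \Big|\ \mathbf W_{1:n}\Big)\to1$$
*along $n=\lceil\exp(e^m)\rceil$ as $m\to\infty$.*

The proof uses two known ideas. Positivity allows an isolated spike to be located very precisely (Donoho et al., 1992), and moment matching replaces a mixing measure by one with few atoms (Ghosal and van der Vaart, 2001).

**Proof.** Put $a_m=e^{-m^3}$ and $\delta_m=e^{-m^2}$, and define
$$f_0(x)=\Big(1-\sum_{m\ge2}a_m\Big)v(x-3)+\sum_{m\ge2}\frac{a_m}{\delta_m}\,v\Big(\frac{x-1/m}{\delta_m}\Big).$$
The series converges uniformly with all its derivatives. Also, $\int_2^4f_0\ge0.99$.

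*Step 1: the bandwidth is very small.* Apply the last assertion of Lemma 4 for $h\in[n^{-c},2n^{-c}]$, with $c$ small. Jensen's inequality over $h$, followed by Markov's inequality, verifies the hypothesis of Lemma 1. By Lemmas 1 and 2, we may assume that
$$\int_{|t|\le T}|\phi_f-\phi_{f_0}|\le n^{-c},\qquad T\simeq e^{m/\beta}.$$

Let $g_0(x)=\exp\{-T(x-1/m)^2/2\}$ and $g_2(x)=(x-1/m)^2g_0(x)$. Their Fourier transforms are uniformly bounded, and the integrals of their moduli over $|t|>T$ are $O(e^{-T/4})$. Parseval's identity gives
$$\Big|\int g_i(f-f_0)\Big|\lesssim n^{-c}+e^{-T/4},\qquad i=0,2.$$
All bumps of $f_0$ other than the $m$th lie at distance at least $1/(4m^2)$ from $1/m$. They contribute $O(e^{-T/(32m^4)})$ to $\int g_if_0$. All these errors are $o(a_m\delta_m^2)$, and $T\delta_m^2\to0$. Hence
$$\int g_0f\ge a_m/2,\qquad\int g_2f\le2a_m\delta_m^2 .$$
The density proportional to $g_0f$ is a mixture of normals with common variance $h^2/(1+Th^2)$. This variance is thus at most $4\delta_m^2$, and so $h\le3\delta_m$.

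*Step 2: no observation has a very small density.* The posterior mean of $F$, given $h$ and $n-1$ observations, dominates $\alpha H/(\alpha+n-1)$. For $h\le1$, Bayes' formula therefore gives
$$E\{1/f_W(W_i)\mid\mathbf W_{1:n},h\}=\frac1{\int f_W(W_i)\,d\Pi(F\mid (W_{i'})_{i'\ne i},h)}\lesssim\frac n{f_{0W}(W_i)} .$$
The truncation argument behind (6) gives $P_0\{f_{0W}(W)<t\}\lesssim t^\nu$. So $\min_if_{0W}(W_i)\ge n^{-2/\nu}$ with probability tending to one. Put $q=3+2/\nu$. By Step 1, Markov's inequality and a union bound, the set
$$\mathcal G=\{\min_if_W(W_i)\ge n^{-q}\}$$
has posterior probability tending to one.

*Step 3: few atoms carry half the mass on $I=[1,5]$.* Let $F_I$ be the normalized restriction of $F$ to $I$. Under the prior, it is a Dirichlet process independent of $\theta=(F(I),F|_{I^c},h)$. Put $r=\lceil(\log n)^{2+2/\beta}\rceil$. We claim that, uniformly over probability measures $Q$ on $I$,
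$$\Pi\{\|(F_I-Q)\star\psi\|_\infty\le n^{-q-2}\}\ge e^{-Cr\log n}.\tag{9}$$

By Carathéodory's theorem, some probability measure $Q'$ on $I$ with at most $r$ atoms has the same moments as $Q$ of all orders below $r$. For $|t|\le r/(10e)$,
$$|\phi_Q(t)-\phi_{Q'}(t)|\le2(5|t|)^r/r!\le2^{1-r}.$$
Together with (4), this gives $\|(Q-Q')\star\psi\|_\infty\lesssim r2^{-r}+e^{-cr^\beta}=o(n^{-q-2})$. Divide $I$ into equal intervals of length comparable to $n^{-q-3}$, and merge those containing no atom of $Q'$. Since $\psi$ is bounded and Lipschitz, Lemma 3 with $\zeta=n^{-q-3}$ proves (9).

Suppose that $(Q,\theta)\in\mathcal G$. Replacing $Q$ by any $F_I$ in the event in (9) multiplies the likelihood by at least $(1-n^{-2})^n\ge1/2$. Thus
$$R_n(Q,\theta)\le2e^{Cr\log n}\int R_n(F_I,\theta)\,d\Pi(F_I).$$
Let $\mathcal S$ be the set on which the $r^2$ largest atoms of $F_I$ have total mass below $1/2$. Stick-breaking and Markov's inequality give $\Pi(\mathcal S)\le2\{\alpha/(\alpha+1)\}^{r^2}$. Integrating the last display yields
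$$\Pi(\mathcal S\cap\mathcal G\mid\mathbf W_{1:n})\le2e^{Cr\log n}\,\Pi(\mathcal S)\to0.$$

*Step 4: conclusion.* We may now assume that $h\le3\delta_m$ and $F_I\notin\mathcal S$. Take the union of the intervals of radius $\delta_m^{1/2}$ about the $r^2$ largest atoms of $F_I$. Its length tends to zero, because $r=e^{O(m)}$. It therefore has $f_0$-mass $o(1)$, while its $f$-mass is at least $F(I)/2-o(1)$. In addition, $\int_2^4f\le F(I)+o(1)$. Hence
$$\int_0^6|f-f_0|\ge\max\{F(I)/2,\ 0.99-F(I)\}-o(1)\ge0.3 .$$
Hölder's inequality on $[0,6]$ completes the proof. ∎

## 8. Discussion

Under supersmooth errors, the data determine the frequencies of $f_0$ up to order $(\log n)^{1/\beta}$. The prior must control the rest. Theorem 4 shows that a plain DPMM does not always do so. Theorems 1 and 2 show that conditioning on the fixed event (2) is enough, for all $1\le p\le\infty$ and in every dimension.

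Three questions remain. First, we do not know whether one prior attains the exact rate for all real pairs $(p,\eta)$ simultaneously. Theorem 1 covers all $\eta$ for a given $p$, and Theorem 2 covers a countable dense set of pairs. Second, our argument gives up powers of $n$ at low frequencies. This does not affect logarithmic rates, but it does not yield minimax rates for ordinary smooth errors. Third, the event (2) was designed for the asymptotic analysis, and we have not studied posterior computation or finite-sample performance.

## Appendix: Proof of Theorem 3

Put $a=1/(5k)$, $\gamma=a/A$ and $D_n=n^{1/(1+\gamma)}$. By Condition 1.2, the variable $\tau=h^{-A}$ has a density proportional to $\tau^{\rho-1}e^{-\lambda\tau}$ for some $\rho,\lambda>0$. Note that $h^a=\tau^{-\gamma}$. For $z\ge1$, define
$$\Lambda(z)=\min_{\tau>0}\,(nz\tau^{-\gamma}+\lambda\tau)=c_*D_n\,z^{1/(1+\gamma)},$$
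where $c_*>0$ depends only on $\gamma$ and $\lambda$. Put $z_n=1+y_n$, and let $\tau_n\simeq D_n$ be the minimizer for $z=z_n$.

*Step 1: the denominator.* Let $\tau\in[\tau_n,\tau_n+1]$. Then $h\simeq n^{-1/(A+a)}$. In particular, $1/n\le h\le n^{-1/(A+1)}$ and $nh^a\simeq h^{-A}\simeq D_n$.

Apply Lemma 4 with $\omega=z_nh^a+h$, which is at most $h^{1/(6k)}/2$ for large $n$. By part (a) and the hypothesis on $y_n$, every $F\in\mathcal A(h,\omega)$ satisfies
$$F(|x|>e^{1/h})\ge z_nh^a\ge h^{1/\{5k(F,h)\}}\{1+\Phi(f,h)\}.$$
These pairs $(F,h)$ lie in $\mathcal E$, so $\Pi(\mathcal E)>0$.

The interval for $\tau$ has prior probability at least $\exp(-\lambda\tau_n-C\log n)$. On this interval, $n\omega\le nz_n\tau_n^{-\gamma}+nh$. Part (b) of Lemma 4 gives
$$E_0(nh+Z_h)\lesssim D_n(h^a+h^{a/4}\log n+h^3).$$
So $E_0(nh+Z_h)\le D_nn^{-2c_1}$ for some fixed $c_1\in(0,1/4)$. Apply Jensen's inequality over $\tau$, and then Markov's inequality. With $P_0$-probability at least $1-n^{-c_1}$,
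$$\int_{\mathcal E}R_n\,d\Pi\ge\exp\{-\Lambda(z_n)-2D_nn^{-c_1}\}.\tag{A.1}$$
The exponent is $O(D_n)$, and $D_n$ is a power of $n$ with exponent below one. Lemma 1 therefore applies to $\Pi(\cdot\mid\mathcal E)$, and we may restrict attention to pairs satisfying (7). Lemma 2 then gives (i).

*Step 2: the bandwidth.* On $\mathcal E$ we have $h\le1$ and $F(|x|>e^{1/h})\ge h^{1/5}$. Let $Z$ be a standard normal vector independent of $U$. Choose $h_0$ so small that, for all $h<h_0$,
$$\Pr(|hZ+U|\le e^{1/h}/2)\ge1/2,\qquad P_0(|W|>e^{1/h}/2)\le h^{1/5}/4 .$$
This is possible because $U$ and $W$ have moments of order $s$. For $(F,h)\in\mathcal E$ with $h<h_0$, it follows that $P_f(|W|>e^{1/h}/2)\ge h^{1/5}/2$. Hence $\|f_W-f_{0W}\|_1\ge h^{1/5}/4$. By (7), either $h\ge h_0$ or $h\le n^{-c}$.

*Step 3: the tail index.* We show that, for large $n$, every pair satisfying (7) and $h\le n^{-c}$ has $k(F,h)\ge k$. This is immediate when $k=k_0$.

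In general, suppose that it fails. Along a subsequence there are then such pairs $(F_n,h_n)$ with $k(F_n,h_n)=k'<k$. By (7), $\phi_{F_n}\to\phi_{f_0}$ wherever $\phi_\psi\ne0$. This set contains a neighborhood of zero, and it has full Lebesgue measure by Condition 2.2. So the $F_n$ are tight and converge weakly to the law with density $f_0$. Since $\ell_{h_n}\to\infty$, we obtain $\int(|x|\wedge R)^{1/k'}f_0\le k'$ for every $R$. Letting $R\to\infty$ contradicts the definition of $k$.

*Step 4: the roughness.* Put $z_n'=z_n+n^{-c_1/2}$. It remains to show that the posterior probability of
$$\mathcal B=\{(F,h)\in\mathcal E:\ h\le n^{-c},\ k(F,h)\ge k,\ 1+\Phi(f,h)>z_n'\}$$
tends to zero.

The event $\Omega=\{\max_i|W_i|\le n^{2/s}\}$ has $P_0(\Omega^c)\lesssim1/n$. On $\mathcal B$ we have $F(|x|>e^{1/h})\ge z_n'h^a$ and $e^{1/h}\ge\exp(n^c)$. Therefore
$$P_f(|W|>n^{2/s})\ge z_n'h^a\Pr(|hZ+U|\le e^{1/h}-n^{2/s})\ge(1-1/n)\,z_n'h^a .$$
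It follows that $P_f(\Omega)\le\exp\{-(n-1)z_n'\tau^{-\gamma}\}$. By (1) and Fubini's theorem,
$$
\begin{aligned}
E_0\Big(1_\Omega\int_{\mathcal B}R_n\,d\Pi\Big)&\lesssim\int_0^\infty\exp\{-(n-1)z_n'\tau^{-\gamma}-\lambda\tau\}\,\tau^{\rho-1}d\tau\\
&\le e^{-(1-1/n)\Lambda(z_n')}\int_0^\infty e^{-\lambda\tau/n}\tau^{\rho-1}d\tau\ \lesssim\ n^\rho e^{-\Lambda(z_n')}.
\end{aligned}
$$
Since $z_n$ is bounded, $\Lambda(z_n')-\Lambda(z_n)\gtrsim D_nn^{-c_1/2}$. Combining this with (A.1), the expected posterior probability of $\mathcal B$ is at most
$$n^{-c_1}+C/n+Cn^\rho\exp\big(2D_nn^{-c_1}-cD_nn^{-c_1/2}\big)\to0 .$$
This proves (ii), after decreasing $c$ if necessary.

Steps 1, 2 and 4 use $f_0$ only through $k$ and the bounds on $\|\nabla f_{0W}\|_1$ and $y_n$. Step 3 holds for every $n$ when $k=k_0$. This gives the stated uniformity. ∎
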